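# Cautious Momentum: Sharp Rates for One Line of Code

Claude

*Autonomous unpublished manuscript*

## Abstract

A cautious optimizer skips the coordinates in which momentum and gradient disagree. Liang, Chen, Liu and Liu proved that this preserves Hamiltonian descent, and asked how it strictly improves the convergence rate. We answer this question for Polyak momentum with exact gradients. In continuous time and with low friction, the mask doubles the exponent of convergence on every strongly convex $C^2$ loss, and no larger factor can be guaranteed. In discrete time, we consider $\mu$-strongly convex, $L$-smooth losses whose nonseparable part is $\ell$-smooth. Optimally tuned cautious momentum has worst-case contraction factor $1-\Theta\big(1/(\sqrt{L/\mu}+\ell/\mu)\big)$. Without the mask, the factor is $1-\Theta(\mu/L)$ even when $\ell=0$.

## 1 Introduction

> **Algorithm 1: Cautious gradient descent with momentum (C-GDM)**
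>
> $g_k=\nabla f(w_k),\qquad s_{k+1}=\beta s_k+g_k$
>
> $\phi_k=\mathbb I(s_{k+1}\circ g_k>0)$
>
> $w_{k+1}=w_k-\epsilon\,\phi_k\circ s_{k+1}$

Momentum can carry an optimizer uphill. Liang et al. (2024) proposed to suppress this with the element-wise mask in Algorithm 1. Setting $\phi_k=\mathbf 1$ recovers gradient descent with momentum (GDM), the heavy-ball method of Polyak (1964).

Their main theorem says that the cautious flow decreases both the loss and the Hamiltonian at least as fast as the base flow would *from the same state*. The two trajectories soon separate, so this gives no comparison of rates. They leave the proof of a strict improvement as an open direction.

To see where an improvement comes from, let $x$ be the element-wise product of the gradient and the proposed update. The mask dissipates energy at rate $\|x\|_1$, on top of friction. This quantity can vanish far from the minimizer, but we show that it dominates the loss when integrated over time. The energy of the cautious flow is therefore mostly kinetic, which is the part that friction removes. The base flow, with low friction, keeps only about half of its energy in that form.

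The proofs use a Lyapunov function whose position–momentum cross term is soft-thresholded in each coordinate. Our contributions are as follows.

- **A sharp rate along trajectories.** With low friction $\gamma$, the cautious Hamiltonian is at most $3e^{-2\gamma t}$ times its initial value. Every nontrivial base trajectory has exponent exactly $\gamma$. For kinetic energy $\|s\|_p^p/p$, the gain is a factor $p$ (Theorem 1 and Proposition 2).
- **A nonconvex bound.** As $\gamma\to0$, the worst-case integral of the squared gradient improves from order $\gamma^{-1}$ to $O(\gamma^{-1/3})$ (Theorem 3).
- **Matching bounds in discrete time.** We determine the worst-case rate of optimally tuned C-GDM up to absolute constants. It improves on the order of GDM exactly when $\ell=o(L)$, and reaches the accelerated order $\sqrt{L/\mu}$ exactly when $\ell=O(\sqrt{\mu L})$ (Theorems 4 and 5).

## 2 Theory

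Section 2.1 fixes the setting, Section 2.2 treats the flow, and Section 2.3 treats the algorithm. All proofs are in the appendix. Throughout, $f:\mathbb R^d\to\mathbb R$ is $C^1$ and normalized by $\inf f=0$. Unmarked norms are Euclidean. Numerical constants are not optimized.

### 2.1 Hamiltonian+Descent

Let $1<p<\infty$ and $1/p+1/q=1$. Put $\mathcal K(s)=\|s\|_p^p/p$ and $\mathcal H(w,s)=f(w)+\mathcal K(s)$. For friction $\gamma\ge0$, consider

$$
\dot w_t=-\phi_t\circ\nabla\mathcal K(s_t),\qquad \dot s_t=g_t-\gamma s_t,\qquad g_t=\nabla f(w_t). \tag{1}
$$

Polyak momentum is the case $p=2$. The *base flow* has $\phi_t=\mathbf 1$. Write $x_t=g_t\circ\nabla\mathcal K(s_t)$. For $A\ge1$, we call a locally absolutely continuous solution on $[0,\infty)$ *$A$-cautious* if $\phi_t$ is measurable and

$$
|\phi_{t,i}|\le A,\qquad \phi_{t,i}\ge1\ \text{ if }x_{t,i}>0,\qquad \phi_{t,i}\le0\ \text{ if }x_{t,i}<0. \tag{2}
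$$

This is the element-wise condition of Liang et al., together with a bound on the mask. Any value in $[-A,A]$ is allowed when $x_{t,i}=0$. Thus sliding (Filippov) solutions are included, and uniqueness is not needed.

The binary mask has $A=1$. The default rescaled mask of Liang et al. is, up to a constant, $(d+1)/(n+1)$ on the $n$ active coordinates. It has $A\le(d+1)/2$, and $A\le2$ if at least half of the coordinates stay active.

For (1), the main theorem of Liang et al. states that

$$
\dot f=-\langle x,\phi\rangle\le0,\qquad
\dot{\mathcal H}=\langle x,\mathbf 1-\phi\rangle-p\gamma\mathcal K\le-p\gamma\mathcal K. \tag{3}
$$

Both identities follow from the chain rule. Adding them and using (2) gives our starting point:

$$
\tfrac{d}{dt}(2f+\mathcal K)\le-\|x\|_1-p\gamma\mathcal K. \tag{4}
$$

### 2.2 Cautious Dynamics

Suppose that, for a minimizer $w^*$, some $\mu>0$ and all $w$,

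$$
\langle\nabla f(w),w-w^*\rangle\ \ge\ f(w)\ \ge\ \frac\mu q\|w-w^*\|_q^q. \tag{5}
$$

For $p=q=2$, this holds for every $\mu$-strongly convex loss. It requires neither convexity nor a Lipschitz gradient. Write $\mathcal H_t=\mathcal H(w_t,s_t)$.

**Theorem 1.** *Assume (5). Let $b=\frac1p\big(\frac{\mu}{4qA}\big)^{1/q}$ and $0\le\gamma\le b/(5p)$.*

*(i) Every $A$-cautious solution satisfies, for all $t\ge0$,*

$$
e^{p\gamma t}\,\mathcal H_t+\frac b3\int_0^te^{p\gamma\tau}f(w_\tau)\,d\tau\ \le\ 3\mathcal H_0.
$$

*In particular, $\mathcal H_t\le3e^{-p\gamma t}\mathcal H_0$ and $f(w_t)=o(e^{-p\gamma t})$.*

*(ii) If also $\phi_{t,i}\le-c$ whenever $x_{t,i}<0$, where $0<c\le1$, then*

$$
f(w_t)\le2e^{-cbt/2}f(w_0).
$$

For Polyak momentum, it suffices that $\gamma\le\sqrt{\mu/A}/57$. Part (i) shows that the loss converges even without friction, when the base flow conserves its energy. Part (ii) covers the masks $\phi_c$ from the ablation study of Liang et al. With $p=2$ and $\gamma=0$, they achieve an exponent of order $c\sqrt\mu$ without knowledge of $\mu$.

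The next result turns this bound into a strict comparison on each individual loss.

**Proposition 2.** *Assume (5), $0<\gamma<\mu^{1/q}$, and*

$$
\langle\nabla f(w),w-w^*\rangle/f(w)\to q\quad\text{as }w\to w^*. \tag{6}
$$

*Then every solution of the base flow with $\mathcal H_0>0$ satisfies*

$$
\lim_{t\to\infty}\frac{\log\mathcal H_t}{t}=\limsup_{t\to\infty}\frac{\log f(w_t)}{t}=-\gamma.
$$

For $q=2$, condition (6) follows from (5) and Taylor's theorem whenever $f$ is $C^2$ near $w^*$. So, for every positive friction allowed in Theorem 1, each cautious trajectory has at least twice the exponent of each nontrivial base trajectory. Section 3 shows that this factor is optimal.

**Convergence to stationary points.** The mask also gives a quantitative gain without (5).

**Theorem 3.** *Let $p=2$ and let $\nabla f$ be $L$-Lipschitz, with $f$ possibly nonconvex. For $\gamma\ge0$ and $T>0$, put $\tau=\min\{T,1/\gamma\}$. Every $A$-cautious solution satisfies*

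$$
\int_0^T\|\nabla f(w_t)\|^2dt\le8\mathcal H_0\Big(12\gamma+\sqrt L+2(A^2L^2\tau)^{1/3}\Big).
$$

For the base flow, the integral over $[0,\infty)$ can equal $\mathcal H_0(\gamma+L/\gamma)$; see Section 3.

### 2.3 Discrete-Time Analysis

In discrete time, the rate depends on how strongly the coordinates interact. For $0<\mu<L$ and $0\le\ell\le L$, let $\mathcal F(\mu,L,\ell)$ consist of the $\mu$-strongly convex, $L$-smooth losses, in any dimension, of the form

$$
f(w)=\sum_i f_i(w_i)+R(w),
$$

where each $f_i$ is convex and differentiable and $\nabla R$ is $\ell$-Lipschitz. The case $\ell=0$ gives the separable losses. The case $\ell=L$ gives all $\mu$-strongly convex, $L$-smooth losses.

For Algorithm 1, put $\mathcal H_k=f(w_k)+\frac\epsilon2\|s_k\|^2$. To cover rescaling, the next theorem allows the nonzero entries of $\phi_k$ to be replaced by arbitrary numbers in $[1,A]$.

**Theorem 4.** *Let $f\in\mathcal F(\mu,L,\ell)$, and suppose that*

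$$
0<\epsilon L\le(30A)^{-3},\qquad 0\le1-\beta\le\tfrac1{300}\sqrt{\mu\epsilon/A}.
$$

*Then, from every initial state and for all $k\ge0$,*

$$
\mathcal H_k\le3\big(\beta^2+10A^2\ell\epsilon\big)^k\,\mathcal H_0.
$$

With these parameters, all characteristic roots of GDM on a quadratic in the class have modulus $\sqrt\beta$, so its Hamiltonian has asymptotic factor $\beta$. The mask squares this factor, up to the coupling term.

We next compare the two methods after tuning each one separately. For Algorithm 1 as written, define

$$
\rho(\epsilon,\beta)=\limsup_{k\to\infty}\ \sup_{f,\,w_0,\,s_0}\Big(\frac{f(w_k)}{\mathcal H_0}\Big)^{1/k},
\qquad
\rho^*=\inf_{\epsilon>0,\ 0\le\beta<1}\rho(\epsilon,\beta).
$$

The supremum runs over $f\in\mathcal F(\mu,L,\ell)$ and initial states with $\mathcal H_0>0$.

**Theorem 5.** *There are absolute constants $c_1,c_2>0$ such that*

$$
\frac{c_1}{\sqrt{L/\mu}+\ell/\mu}\ \le\ 1-\rho^*\ \le\ \frac{c_2}{\sqrt{L/\mu}+\ell/\mu}.
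$$

*Moreover, a constant tuning achieves $\mathcal H_k\le\delta\mathcal H_0$ in $O\big((\sqrt{L/\mu}+\ell/\mu)\log(3/\delta)\big)$ steps for every $\delta\in(0,1)$. This step count also holds for rescaled masks, with a constant depending only on $A$.*

For GDM, we use Corollary 4.2 of Fotopoulos et al. (2026), which builds on Goujaud et al. (2023). It gives an absolute constant $C$ such that every constant tuning has one of two defects. Either its worst-case distance factor on quadratics exceeds $(1-C\mu/L)/(1+C\mu/L)$, or it cycles from some initialization on a univariate $\mu$-strongly convex, $L$-smooth loss.

Univariate losses and diagonal quadratics have $\ell=0$. Hence the optimal factor of GDM on $\mathcal F(\mu,L,\ell)$ is $1-\Theta(\mu/L)$ for every $\ell$, the same order as for gradient descent. As $L/\mu\to\infty$, the values of $1/(1-\rho^*)$ compare as follows.

| Coupling | GDM | C-GDM |
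|---|---|---|
| $\ell\le\sqrt{\mu L}$ | $\Theta(L/\mu)$ | $\Theta(\sqrt{L/\mu})$ |
| $\sqrt{\mu L}\le\ell\le L$ | $\Theta(L/\mu)$ | $\Theta(\ell/\mu)$ |

## 3 Examples

The following one-dimensional examples show what the continuous-time results can and cannot give.

**The exponent $p\gamma$ is optimal.** Take $f(w)=\frac\mu q|w|^q$, $\gamma>0$ and the binary mask. Fix $T$, set $s_0=1$, and choose $w_0$ with $f'(w_0)=-\gamma e^{-\gamma T}$. While $w$ is frozen, $s_t>e^{-\gamma t}-e^{-\gamma T}$. Thus $w$ stays frozen on $[0,T]$, and

$$
f(w_T)=\tfrac\mu q(\gamma/\mu)^pe^{-p\gamma T}.
$$

Since $\mathcal H_0$ stays bounded as $T\to\infty$, no bound $f(w_t)\le Ce^{-\lambda t}\mathcal H_0$ with $\lambda>p\gamma$ holds for all initial states.

**Low friction is necessary.** Take $p=2$, $f(w)=\mu w^2/2$ and $\gamma\ge2\sqrt\mu$. From rest, the base flow approaches zero monotonically. The binary mask never acts, so it gives no gain.

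**The base flow in Theorem 3.** Take $p=2$, $f(w)=Lw^2/2$, $s_0=0$ and $\gamma>0$. Along the base flow, $\int_0^\infty s^2=\mathcal H_0/\gamma$ and $\int_0^\infty sw=w_0^2/2$. Integrating $\frac d{dt}(sw)=Lw^2-\gamma sw-s^2$ gives $\int_0^\infty g^2=\mathcal H_0(\gamma+L/\gamma)$.

## 4 Related Work

**Cautious optimizers and their variants.** The closest work is Liang et al. (2024), to which the algorithm, the sign condition in (2) and the identities (3) are due. They also prove one-step comparisons and an averaged descent bound, and observe faster rates numerically on a separable quadratic. Cao et al. (2024) reverse the conflicting coordinates. Chang and Yuan (2026) obtain stochastic convergence by keeping a small step on every coordinate. AlSuwaidi et al. (2027) use a continuous gate and prove non-accelerated linear convergence under a Polyak–Łojasiewicz condition. We know of no earlier proof that the cautious mask strictly improves a convergence rate.

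**Hamiltonian dynamics and restarts.** Adding a position–momentum cross term to the energy is classical, and Proposition 2 is an application of that method. Matching the kinetic energy to the conjugate growth of the loss comes from Maddison et al. (2018). Our addition is the coordinate-wise threshold on the cross term. Gradient restart (O'Donoghue and Candès, 2015) uses a related sign test but erases the momentum. Moursi et al. (2023) prove a guarantee for such a restart of Nesterov's method in one dimension. They also test it coordinate-wise on separable and nearly separable losses.

**Lower bounds for momentum.** Goujaud et al. (2023) proved that GDM does not accelerate, and Fotopoulos et al. (2026) extended this to one dimension. Hernanz (2026) and Pasechnyuk-Vilensky and Takáč (2026) obtain sharp rates from rotating geometric trajectories. Our hard instance borrows self-similar trajectories and projection-based losses from this line of work. Activating one coordinate at a time is an idea of Nemirovski and Yudin (1983).

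## 5 Conclusion

The cautious mask doubles the exponent of the low-friction Polyak flow. In discrete time, it gives full acceleration on weakly coupled losses, where no constant tuning of GDM does. On arbitrary smooth strongly convex losses, it does not improve the optimal worst-case order.

The continuous-time comparison is made at equal friction and for power kinetic energies. Our constants are too conservative to guide practical tuning. Three questions remain: (1) the largest friction for which doubling holds; (2) the sharp discrete rate in fixed dimension or from rest, since our lower bound chooses both the dimension and the initial momentum; (3) corresponding rates for cautious Nesterov momentum and Lion.

## A Appendix

The appendix has four parts:

- **The thresholded cross term** (A.1), which underlies the cautious convergence bounds.
- **Cautious dynamics** (A.2): Theorem 1, Proposition 2 and Theorem 3.
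- **Discrete-time analysis** (A.3): Theorem 4.
- **The matching lower bound** (A.4): Theorem 5.

When a minimizer is specified, we translate it to $w^*=0$.

### A.1 The Thresholded Cross Term

For scalars, let

$$
\psi(s,z)=\big(sz-|s|^p/p\big)_+-\big(-sz-|s|^p/p\big)_+.
$$

For vectors, let $\mathcal C(s,z)=\sum_i\psi(s_i,z_i)$. Young's inequality gives

$$
|\mathcal C(s,z)|\le\|z\|_q^q/q. \tag{7}
$$

**Lemma 6.** *Let $(w_t,s_t)$ solve (1), let $z_t$ be locally absolutely continuous, and put $J_t=\{i:0<|s_{t,i}|^{p-1}<p|z_{t,i}|\}$. For almost every $t$, the function $\mathcal C=\mathcal C(s_t,z_t)$ satisfies*

$$
\dot{\mathcal C}+p\gamma\,\mathcal C\ \ge\ \langle z,g\rangle-\|x\|_1-\frac\gamma q\|pz\|_q^q-\sum_{i\in J}|s_i||\dot z_i|.
$$

*Proof.* For an absolutely continuous scalar function $h$, we have $(h_+)'=h'\,\mathbb I(h>0)$ almost everywhere. We apply this to both terms of $\psi_i=\psi(s_i,z_i)$.

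If $i\in J$, put $\sigma_i=\operatorname{sign}(s_iz_i)$. Then $\psi_i=s_iz_i-\sigma_i|s_i|^p/p$, and (1) gives

$$
\dot\psi_i+p\gamma\psi_i=z_ig_i-\sigma_ix_i+(p-1)\gamma s_iz_i+s_i\dot z_i.
$$

Here $|s_i|\le|pz_i|^{q-1}$, so $(p-1)|s_iz_i|\le|pz_i|^q/q$.

If $i\notin J$, then $\psi_i=\dot\psi_i=0$ almost everywhere, so it suffices to show that $z_ig_i\le|x_i|$. When $s_i\ne0$, this follows from $|z_i|\le|s_i|^{p-1}$. At almost every time with $s_i=0$, we have $\dot s_i=0$ and hence $g_i=0$. Summing over $i$ proves the lemma. ∎

### A.2 Cautious Dynamics

**Proof of Theorem 1.** Apply Lemma 6 with $z=bw$. By (5), (7) and the definition of $b$,

$$
\|pz\|_q^q\le\frac f{4A},\qquad |\mathcal C|\le\frac f4,\qquad \langle z,g\rangle\ge bf.
$$

Since $|\dot z_i|\le bA|s_i|^{p-1}$, the definition of $J$ gives

$$
\sum_{i\in J}|s_i||\dot z_i|\le bA\sum_{i\in J}|s_i|^p\le bA\|pz\|_q^q\le\frac b4f.
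$$

Also $\frac\gamma q\|pz\|_q^q\le\frac{b}{20pq}f\le\frac b{80}f$, because $pq\ge4$. Therefore

$$
\dot{\mathcal C}+p\gamma\,\mathcal C\ge\tfrac{59}{80}bf-\|x\|_1. \tag{8}
$$

(i) Let $V=2f+\mathcal K-\mathcal C$, so that $\mathcal H\le V\le3\mathcal H$. Subtracting (8) from (4) gives

$$
\dot V+p\gamma V\le\big(2p\gamma-\tfrac{59}{80}b\big)f\le-\tfrac b3f.
$$

Multiply by $e^{p\gamma t}$ and integrate to obtain the stated inequality. The loss is nonincreasing by (3), so

$$
e^{p\gamma(t-1)}f(w_t)\le\int_{t-1}^te^{p\gamma\tau}f(w_\tau)\,d\tau\to0.
$$

(ii) In this case (3) gives $\dot f\le-c\|x\|_1$. Let $W=f-c\,\mathcal C$, so that $\frac34f\le W\le\frac54f$. By (8),

$$
\dot W\le-c\big(\tfrac{59}{80}b-\tfrac{p\gamma}4\big)f\le-\tfrac{55}{80}cbf\le-\tfrac{cb}2W.
$$

Hence $f(w_t)\le\frac53e^{-cbt/2}f(w_0)$. ∎

**Proof of Proposition 2.** Put $\theta=\gamma\mu^{-1/q}<1$. Young's inequality and (5) give $\gamma|\langle s,w\rangle|\le\theta\mathcal H$. Thus $U=\mathcal H-\frac\gamma q\langle s,w\rangle$ lies between two positive multiples of $\mathcal H$.

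Along the base flow, $\dot{\mathcal H}=-p\gamma\mathcal K\ge-p\gamma\mathcal H$, so $\mathcal H$ never vanishes. Using $p-p/q=1$, we compute

$$
\dot U=-\gamma\mathcal K-\frac\gamma q\langle g,w\rangle+\frac{\gamma^2}q\langle s,w\rangle
=-\gamma U+\gamma\Big(f-\frac1q\langle g,w\rangle\Big).
$$

The first expression is at most $-\frac\gamma q(1-\theta)\mathcal H$. Hence $U\to0$ and $w_t\to0$. The second expression and (6) then give $\dot U/U\to-\gamma$, which proves the claim for $\mathcal H$.

Since $f\le\mathcal H$, the upper limit for the loss is at most $-\gamma$. If it were smaller, then $f/\mathcal H\to0$ and $\dot{\mathcal H}/\mathcal H\to-p\gamma$. This contradicts the limit for $\mathcal H$. ∎

**Proof of Theorem 3.** Define $B$ by

$$
1/B=12\gamma+\sqrt L+2(A^2L^2\tau)^{1/3},
$$

and apply Lemma 6 with $z=Bg$. Smoothness gives $\|g\|^2\le2Lf$, so $|\mathcal C|\le\frac12B^2\|g\|^2\le f$. We also have $\|\dot z\|\le BAL\|s\|$, and $|s_i|\le2B|g_i|$ on $J$. Therefore

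$$
\begin{aligned}
\dot{\mathcal C}+\|x\|_1&\ge(B-3\gamma B^2)\|g\|^2-2B^2AL\|g\|\|s\|\\
&\ge\tfrac B2\|g\|^2-4B^3A^2L^2\|s\|^2.
\end{aligned}
$$

The function $V=2f+\mathcal K-\mathcal C$ satisfies $0\le V\le3\mathcal H$. By (4),

$$
\dot V\le-\tfrac B2\|g\|^2+4B^3A^2L^2\|s\|^2.
$$

By (3), $\|s_t\|^2\le2\mathcal H_0$ and $\gamma\int_0^T\|s\|^2\le\mathcal H_0$. Hence $\int_0^T\|s\|^2\le2\tau\mathcal H_0$. Since $8B^3A^2L^2\tau\le1$, integration gives $\frac B2\int_0^T\|g\|^2\le4\mathcal H_0$. ∎

### A.3 Discrete-Time Analysis

From now on, $p=2$ and $\gamma=1-\beta$. Replacing $(f,s)$ by $(\epsilon f,\epsilon s)$ leaves the iterates $w_k$ unchanged and multiplies $\mu,L,\ell$ and $\mathcal H_k$ by $\epsilon$. We may therefore normalize $\epsilon=1$.

**Proof of Theorem 4.** Take $\epsilon=1$, and set $B=24A$ and $b=\sqrt{\mu/(72A)}$. The hypotheses and $\mu\le L$ imply

$$
\gamma\le b/32,\qquad 4Ab\le1,\qquad 8B\gamma\le1,\qquad 5B^3L\le4. \tag{9}
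$$

Consider one step, and mark updated quantities by $+$. Thus $s^+=\beta s+g$ and $w^+=w-u$, where $u=\phi\circ s^+$. Define

$$
y=g-g^+,\qquad Q=\langle y,u\rangle,\qquad D=\|s^+\circ g\|_1+\tfrac12\|g\|^2.
$$

Convexity and smoothness give $\|y\|^2\le LQ$, so $Q\ge0$. We track four functions of the state:

$$
E=2f+\tfrac12\|s\|^2,\qquad X=\langle s,g\rangle,\qquad Y=\mathcal C(s,Bg),\qquad Z=\mathcal C(s,bw).
$$

*Step 1: the energy.* Convexity gives $f^+\le f-\langle g,u\rangle+Q$. We also have

$$
\tfrac12\|s^+\|^2=\tfrac{\beta^2}2\|s\|^2+\langle s^+,g\rangle-\tfrac12\|g\|^2.
$$

The mask ensures that $2\langle g,u\rangle-\langle s^+,g\rangle\ge\|s^+\circ g\|_1$. Hence

$$
E^+-\beta^2E\le4\gamma f-D+2Q. \tag{10}
$$

*Step 2: the discretization error.* Let $\eta_i=f_i'(w_i)-f_i'(w_i^+)$. If $\phi_i=0$, then $\eta_i=0$. Otherwise, convexity of $f_i$ gives $\eta_is_i^+\ge0$. Thus $\langle\eta,u-As^+\rangle\le0$.

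Moreover, $\|y-\eta\|\le\ell\|u\|\le A\ell\|s^+\|$ and $\|u-As^+\|\le A\|s^+\|$. It follows that

$$
Q-A\langle y,s^+\rangle=\langle y,u-As^+\rangle\le A^2\ell\|s^+\|^2.
$$

Substituting $\beta s=s^+-g$ gives $X^+-\beta^2X=\gamma\langle s^+,g\rangle+\beta\|g\|^2-\langle y,s^+\rangle$. Therefore

$$
A(X^+-\beta^2X)\le A\gamma D+A\|g\|^2-Q+A^2\ell\|s^+\|^2. \tag{11}
$$

*Step 3: a discrete form of Lemma 6.* The function $\psi$ is homogeneous of degree two. It is continuous and piecewise $C^1$ in each variable. Away from the break points,

$$
|\partial_s\psi-z|\le|s|,\qquad \partial_z\psi=s\,\mathbb I(|s|<2|z|). \tag{12}
$$

In particular $|\partial_z\psi|\le2|z|$, so

$$
\psi(\beta s_i,z_i)\ge\psi(\beta s_i,\beta z_i)-(1-\beta^2)z_i^2\ge\beta^2\psi(s_i,z_i)-2\gamma z_i^2.
$$

Integrating the first bound in (12) from $\beta s_i=s_i^+-g_i$ to $s_i^+$ gives

$$
\psi(s_i^+,z_i)-\psi(\beta s_i,z_i)\ge z_ig_i-|s_i^+g_i|-\tfrac12g_i^2.
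$$

Thus, for every vector $z$,

$$
\mathcal C(s^+,z)-\beta^2\mathcal C(s,z)\ge\langle z,g\rangle-D-2\gamma\|z\|^2. \tag{13}
$$

*Step 4: the gradient cross term.* The bound $|\partial_z\psi|\le2|z|$ gives

$$
|Y^+-\mathcal C(s^+,Bg)|\le B^2\big(2\|g\|\|y\|+\|y\|^2\big)\le\tfrac B4\|g\|^2+5B^3LQ.
$$

Apply (13) with $z=Bg$. By (9),

$$
Y^+-\beta^2Y\ge\tfrac B2\|g\|^2-D-4Q. \tag{14}
$$

*Step 5: the position cross term.* Both $\psi(s_i^+,bw_i)$ and $\psi(s_i^+,bw_i^+)$ vanish unless

$$
|s_i^+|<2b\max\{|w_i|,|w_i^+|\}\le2b|w_i|+2Ab|s_i^+|.
$$

In that case, $|s_i^+|\le4b|w_i|$ by (9). By (12), the two values then differ by at most $b|s_i^+||u_i|\le16Ab^3w_i^2$.

Apply (13) with $z=bw$, and use $\langle g,w\rangle\ge f\ge\frac\mu2\|w\|^2$ and $\gamma\le Ab$. This gives

$$
Z^+-\beta^2Z\ge bf-D-18Ab^3\|w\|^2\ge\tfrac b2f-D. \tag{15}
$$

*Step 6: the Lyapunov function.* Let $V=E+3AX-\frac14(Y+Z)$. Combine (10), (11), (14) and (15). The terms in $Q$ cancel, as do those in $\|g\|^2$, leaving

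$$
V^+-\beta^2V\le\big(4\gamma-\tfrac b8\big)f+\big(3A\gamma-\tfrac12\big)D+3A^2\ell\|s^+\|^2\le3A^2\ell\|s^+\|^2.
$$

The last inequality uses (9). By $\|g\|^2\le2Lf$ and (7),

$$
3A|X|\le3A\sqrt L\,\mathcal H\le\frac{\mathcal H}{50},\qquad
|Y|\le B^2Lf\le\frac{\mathcal H}{40},\qquad
|Z|\le\frac{b^2f}\mu\le\frac{\mathcal H}{72}.
$$

Since $\mathcal H\le E\le2\mathcal H$, we get $\frac34\mathcal H\le V\le\frac94\mathcal H$. Finally,

$$
\|s^+\|^2\le\big(\|s\|+\sqrt{2Lf}\big)^2\le2(1+L)\mathcal H\le3V.
$$

Hence $V^+\le(\beta^2+10A^2\ell)V$. Iterating proves the theorem. ∎

### A.4 The Matching Lower Bound

We construct a loss on which the mask releases only one coordinate per step. The other coordinates keep their momentum while they wait.

**Lemma 7.** *Let $d\ge2$ and $\frac12\le\beta<r<1$. Put*

$$
\zeta=\frac\beta r,\qquad \Delta=1-r^{d-1},\qquad M=\frac{(1-r^d)(1-\zeta^d)}{2-\zeta^{d-1}},
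$$

*and suppose that $\Delta\le\frac13$. There is an $(M/d)$-strongly convex, $(21M/\Delta)$-smooth loss on $\mathbb R^d$ on which Algorithm 1, with $\epsilon=1$, has a trajectory satisfying $f(w_k)=r^{2k}f(w_0)>0$.*

*Proof.* Index the coordinates by $0,\dots,d-1$, and let $S$ be the cyclic shift $Se_i=e_{i+1}$. Define

$$
a=(1,r,\dots,r^{d-1}),\qquad h=M(2e_0-e_{d-1}),\qquad m=\frac{M(1+3\Delta/4)}{\|a\|^2},\qquad v=h-ma.
$$

*The loss.* The entries of $a$ lie in $[1-\Delta,1]$, so $M/d\le m\le3M/d$. Since $\langle a,h\rangle=M(1+\Delta)$, we have $\langle a,v\rangle=M\Delta/4>0$. Expanding $\|v+ma\|^2$ then shows that $\|v\|^2\le\|h\|^2=5M^2$. Hence

$$
\Lambda:=\frac{\|v\|^2}{\langle a,v\rangle}\le\frac{20M}\Delta.
$$

For $1\le j\le d-1$, we have $\langle a,S^jh\rangle=Mr^{j-1}(2r-1)\le M$. We also have

$$
\|a\|^2-\langle a,S^ja\rangle=\tfrac12\|a-S^ja\|^2\le\tfrac12d\Delta^2.
$$

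Consequently,

$$
\langle a,S^jv\rangle\le M-M\big(1+\tfrac34\Delta\big)+\tfrac32M\Delta^2\le-\tfrac14M\Delta.
$$

By Cauchy–Schwarz, $|\langle v,S^jv\rangle|/\Lambda\le M\Delta/4$. Therefore $\langle a-v/\Lambda,S^jv\rangle\le0$ for every $j$, with equality at $j=0$.

Let $\Pi$ be the projection onto the closed convex cone generated by the vectors $S^jv$. The preceding inequalities are the optimality conditions for $\Pi a=v/\Lambda$. Set

$$
f(w)=\frac m2\|w\|^2+\frac\Lambda2\|\Pi w\|^2.
$$

The function $\frac12\|\Pi w\|^2$ is half the squared distance to the polar cone. It is therefore convex, with the $1$-Lipschitz gradient $\Pi w$. Thus $f$ is $m$-strongly convex, with smoothness at most $m+\Lambda\le21M/\Delta$, and $\nabla f(a)=ma+v=h$.

Since $f$ is invariant under $S$ and homogeneous of degree two,

$$
f\big((rS)^ka\big)=r^{2k}f(a),\qquad \nabla f\big((rS)^ka\big)=(rS)^kh.
$$

*The trajectory.* Let $\sigma=\sum_{j\ge0}\zeta^jS^{-j}h$, and define

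$$
w_k=(rS)^ka,\qquad s_k=(rS)^{k-1}\sigma.
$$

The identity $\sigma=h+\zeta S^{-1}\sigma$ gives $s_{k+1}=\beta s_k+g_k$. Summing the geometric series gives

$$
\sigma_0=\frac{M(2-\zeta^{d-1})}{1-\zeta^d}=1-r^d,\qquad \sigma_{d-1}=\frac{M(2\zeta-1)}{1-\zeta^d}\ge0.
$$

So $\sigma\circ h$ is positive only in coordinate $0$, and the first masked step sends $a$ to $a-(1-r^d)e_0=rSa$. The masked update commutes with $rS$, so the same verification applies at every step. ∎

**Proof of Theorem 5.** *Achievability.* In Theorem 4, choose

$$
\epsilon=\min\Big\{\frac1{(30A)^3L},\ \frac\mu{6000^2A^5\ell^2}\Big\},\qquad \gamma=\frac1{300}\sqrt{\frac{\mu\epsilon}A},
$$

omitting the second entry if $\ell=0$. Then $10A^2\ell\epsilon\le\gamma/2$ and $\gamma\le\frac12$, so $\mathcal H_k\le3(1-\gamma)^k\mathcal H_0$. Moreover, $1/\gamma=O(A^2\sqrt{L/\mu}+A^3\ell/\mu)$. This proves the step count and, with $A=1$, the left inequality.

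*Optimality.* Fix any tuning, normalize $\epsilon=1$, and write $\rho$ for its factor. The normalization does not change $L/\mu$ or $\ell/\mu$.

**(a) A frozen coordinate.** Suppose that $\beta>0$. For a horizon $k$, take $f(w)=\mu w^2/2$, $s_0=1$ and $w_0=-\beta^k/(\mu k)$. By induction, $s_j\ge\beta^j-j\beta^k/k\ge0$ and $w_j=w_0$ for all $j\le k$. Hence $f(w_k)=\beta^{2k}/(2\mu k^2)$, while $\mathcal H_0\to\frac12$ as $k\to\infty$. Thus $\rho\ge\beta^2$ and $1-\rho\le2\gamma$. The last bound is trivial for $\beta=0$.

**(b) Trajectories that are never masked.** For $\lambda\in[\mu,L]$, let

$$
P_\lambda(r)=r^2-(1+\beta-\lambda)r+\beta.
$$

If $r<1$ is a nonzero real root, then $w_k=r^k$ and $s_k=(1-r)r^{k-1}$ form a GDM trajectory on $\lambda w^2/2$. It satisfies $s_{k+1}g_k>0$ at every step, so it is also a C-GDM trajectory. Hence $\rho\ge r^2$.

If $L\ge4$, then $P_L(-1)<0$. There is a root below $-1$, so $\rho\ge1$ and we are done. Assume from now on that $L<4$.

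If $\gamma^2>4\mu$, then $P_\mu(1-2\mu/\gamma)<0<P_\mu(1)$ and $2\mu/\gamma<\frac12$. The root between these points gives $1-\rho\le4\mu/\gamma$. If $\gamma^2\le4\mu$, then $2\gamma\le8\mu/\gamma$. Together with (a), both cases give

$$
1-\rho\le\min\{2\gamma,\ 8\mu/\gamma\}\le4\sqrt\mu\le8\sqrt{\mu/L}. \tag{16}
$$

**(c) Coupled coordinates.** For $\ell>0$, we claim that

$$
1-\rho\le6400\,\mu/\ell. \tag{17}
$$

Put $\nu=1600\mu/\ell$. If $\gamma\ge\ell/100$ or $\gamma\le2\nu$, then (17) follows from (16). Otherwise, take

$$
r=1-\nu,\qquad d=\lfloor\ell/(50\gamma)\rfloor\ge2.
$$

Since $\ell\le L<4$, we have $\ell/100\le d\gamma\le\ell/50<0.08$. Hence $\frac12<\beta<r<1$ and $\Delta\le d\nu<\frac13$, so Lemma 7 applies. Also $\gamma/2\le1-\zeta\le\gamma$.

For smoothness, use $1-r^d\le2\Delta$ and $1-\zeta^d\le d\gamma$. They give

$$
21M/\Delta\le42\,d\gamma\le\ell.
$$

For strong convexity, use $1-(1-t)^d\ge dt/2$ for $0\le dt\le1$. It gives

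$$
\frac Md\ge\frac1{2d}\cdot\frac{d\nu}2\cdot\frac{d\gamma}4\ge\frac{\nu\ell}{1600}=\mu.
$$

The loss of Lemma 7 therefore belongs to $\mathcal F(\mu,L,\ell)$, with $R=f$. Thus $\rho\ge r^2\ge1-2\nu$, which proves (17).

By (16) and (17), every tuning satisfies $(1-\rho)(\sqrt{L/\mu}+\ell/\mu)\le6408$. This proves the right inequality. ∎
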